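# How to Filter an Individual Sequence With Feedback When the Channel State Is Hidden

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sequence of length $n$, chosen by a "well-informed antagonist," is to be filtered relative to a reference class of $N$ filters. All alphabets are finite and the channel is known. Weissman obtained regret $O(\sqrt{\ln N/n})$ when the channel state consists of past outputs and the channel matrix has full row rank in each state. We treat arbitrary finite-state channels, whose state may be hidden from the filter. For every such channel and loss, we give a multi-letter formula for the limit of the minimax regret as $N\to\infty$ and $\ln N/n\to0$. Regret vanishes uniformly over classes of a given size if and only if this limit is zero. When the channel has a right inverse that is stable in $q$th moment, $1<q\le2$, we construct a filter with regret $O((\ln N/n)^{1-1/q})$, in expectation and with an exponential tail. Under a uniform boundedness condition the construction gives an explicit square-root bound that contains Weissman's. The exponent $1-1/q$ cannot be improved. For a family of two-state channels under Hamming loss we determine the minimax regret to within constant factors, and every exponent in $(0,1/2]$ occurs.**

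***Index Terms*—Compound sequential decisions, finite-state channels, minimax regret, universal filtering, well-informed antagonist.**

## I. INTRODUCTION

The compound decision problem of Robbins [1] asks for estimates of the components of an arbitrary sequence observed in noise. Samuel [2] and Van Ryzin [3] gave sequential schemes that compete with the best symbol-by-symbol rule. Weissman *et al.* [4] extended the competition to any finite class of filters by a reduction to prediction. Vardeman [5] observed that the problem changes when the clean sequence may react to past noisy symbols, that is, when a *well-informed antagonist* chooses it.

Weissman [6] showed that such an antagonist can defeat any deterministic filter, and that randomization restores competitiveness. His main theorem gives, for any $N$ filters and horizon $n$, a filter with regret at most $\ell_{\max}\sqrt{\ln N/(2n)}$, together with a deviation bound. The channel there may depend on its last $l$ outputs, and its matrix must have full row rank in each such context.

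In that model the filter always knows the channel state. Intersymbol interference and burst noise governed by a hidden Markov chain are therefore excluded. With a hidden state, the current output need not provide an unbiased estimate of the current loss, and the reduction to prediction breaks down. Later outputs may supply the missing information, but the antagonist influences those too.

It is natural to ask over which finite-state channels one can still compete, and at what rate. For known channels with finite alphabets we prove the following.

1. *A competing filter for stably invertible channels* (Theorem 1). Suppose the matrix from (state, input) to (output, next state) has a right inverse satisfying a $q$th-moment stability condition, $1<q\le2$. Then an explicit filter has regret $O((\ln N/n)^{1-1/q})$. Under a uniform boundedness condition we get a square-root bound with explicit constants, which reduces to that of [6] for the channels considered there.
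2. *A necessary and sufficient condition* (Theorem 2). For every finite-state channel and loss, the minimax regret tends to a multi-letter constant $\rho$ when $N\to\infty$ and $\ln N/n\to0$. If $\rho=0$, every class of subexponential size can be competed with. If $\rho>0$, two reference filters already force regret bounded away from zero.
3. *Matching lower bounds* (Theorem 3). For a family of two-state, binary-input channels under Hamming loss, we determine the minimax regret up to constants. For each $\alpha\in(0,1/2]$, some member has minimax regret of order $(\ln N/n)^\alpha$. In particular, the exponent in item 1 is best possible.

The closest earlier results are [4] and [6]. Channels with memory have been treated for noncausal denoising without feedback [7] and for filtering stationary ergodic sources [8]. The recent work [9] on lookahead and delay assumes an invertible memoryless channel. Our problem is also related to partial monitoring [10], [11]. Finite partial monitoring games have normalized minimax regret of order $0$, $n^{-1/3}$, $n^{-1/2}$ or $1$ [12]. Lattimore [13] obtained a continuum of exponents, up to subpolynomial factors, using infinite outcome spaces. Here a single hidden bit produces a continuum.

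Several tools are borrowed. Recovering a hidden quantity from later outputs is the idea behind inversion with delay [14] and future-dependent value functions [15]. The telescoping state function in Section V is analogous to potential-based shaping [16]. Truncating heavy-tailed estimates is standard in bandit problems [17], and the power tails behind Theorem 3 are those of random linear recursions [18]. The proof of Theorem 2 combines the minimax and mutual-information method of [19], [20] with Hoffman's error bound [21]. Grouping strategies by the law of the observations goes back to [10].

Section II describes the setting and shows that a hidden state can defeat every filter. Section III states the main results. Section IV gives a prediction lemma, Section V develops the loss estimates, and Section VI constructs the filter. Section VII concludes, and the three theorems are proved in the Appendix.

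## II. A HIDDEN STATE VERSUS A KNOWN STATE

### A. Filtering Over a Finite-State Channel

Let $\mathcal X,\mathcal Z,\hat{\mathcal X},\mathcal S$ be the finite input, output, reconstruction and state alphabets. The loss is normalized so that $\Lambda:\mathcal X\times\hat{\mathcal X}\to[0,1]$. The channel is a known kernel $K(z,s'|s,x)$, with output marginal $\Pi(z|s,x)=\sum_{s'}K(z,s'|s,x)$.

Let $\{U_t\},\{V_t\},\{W_t\}$ be independent sequences of i.i.d. uniform variables. The antagonist chooses the initial state $S_0$ as a function of $V_1$. Round $t$ then proceeds as follows.

- **Antagonist:** chooses $X_t=X_t(U^{t-1},W^{t-1},V^t)$.
- **Channel:** uses $W_t$ to draw $(Z_t,S_t)$ from $K(\cdot,\cdot|S_{t-1},X_t)$.
- **Filters:** each produces a reconstruction as a function of $(Z^t,U_t)$.

As in [6], the antagonist knows the entire past, which now includes the states. Put $\mathcal F_t=\sigma(U^t,W^t,V^{t+1})$, so that $(S_{t-1},X_t)$ is $\mathcal F_{t-1}$-measurable.

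For a filter $F$, write $F_t(\hat x|z^t)$ for the probability that it outputs $\hat x$ on seeing $z^t$, and let $L_F=\frac1n\sum_{t=1}^n\Lambda(X_t,\hat X_t)$. A reference class is a list $\mathcal G=(F^1,\dots,F^N)$, $N\ge2$, with repetitions allowed. The regret of $F$ is
$$\mathrm{Reg}_n=L_F-\min_jL_{F^j}.$$
We consider two minimax quantities:
$$\underline R_n(N)=\sup_{\mathcal G}\inf_F\sup\Big[EL_F-\min_jEL_{F^j}\Big],\qquad \overline R_n(N)=\sup_{\mathcal G}\inf_F\sup E\,\mathrm{Reg}_n .$$
The inner suprema are over antagonists. Clearly $\underline R_n(N)\le\overline R_n(N)$.

### B. Every Filter Fails on the Gilbert–Elliott Channel

Take $\mathcal X=\mathcal Z=\hat{\mathcal X}=\{\pm1\}$, $\mathcal S=\{0,1\}$, Hamming loss, and
$$K(z,s'|s,x)=\tfrac12(1+\lambda_sxz)\,T(s,s').$$
Here $\lambda_0,\lambda_1\in(0,1)$ are distinct and $T$ is a stochastic matrix with positive entries. In each state the channel is an invertible binary symmetric channel, so [6] would apply if the state were observed.

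*Proposition 1:* There are $\varepsilon>0$, an integer $k$, two reference filters and two antagonists with the following property. For every $n$ and every filter $F$, randomized or not, one of the antagonists gives
$$EL_F-\min_jEL_{F^j}\ge\frac{\varepsilon}{4n}\Big\lfloor\frac nk\Big\rfloor .$$

*Proof:* Label the antagonists $+$ and $-$, and start both from a fixed state. Under a given antagonist, let $\nu_t$ be the law of $S_{t-1}$ given $Z^{t-1}$. Let $\nu^*$ be the stationary law of $T$, and put $\bar\lambda=\sum_s\nu^*(s)\lambda_s$.

When $k\nmid t$, both antagonists send a fresh uniform symbol. Then $Z_t$ is uniform and independent of $(S_{t-1},Z^{t-1})$, so $\nu_{t+1}=\nu_tT$. For large $k$, therefore, $\nu_t$ is arbitrarily close to $\nu^*$ at all multiples of $k$, uniformly in the history.

When $k\mid t$, antagonist $\pm$ draws $X_t$ with conditional mean $\mu_s$ given $S_{t-1}=s$ and $Z^{t-1}$, where
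$$\sum_s\nu_t(s)\lambda_s\mu_s=\bar\lambda^2,\qquad\sum_s\nu_t(s)\mu_s=\sum_s\nu_t(s)\lambda_s\pm\varepsilon .$$
At $\nu_t=\nu^*$ and $\varepsilon=0$ this system is nonsingular, with solution $\mu_0=\mu_1=\bar\lambda\in(0,1)$. Fix $k$ large and $0<\varepsilon<\min_s\lambda_s$ small, so that the solution always lies in $[-1,1]^2$.

Under both antagonists the outputs are independent, with mean $\bar\lambda^2$ at multiples of $k$ and mean $0$ elsewhere. The two output laws therefore coincide. Also, with $\mu_s=0$ when $k\nmid t$,
$$E[X_t1\{Z_t=z\}\mid Z^{t-1}]=\tfrac12\sum_s\nu_t(s)(\mu_s+z\lambda_s).$$
This has the sign of $z$, except possibly when $k\mid t$ and $z=-1$, where it equals $\pm\varepsilon/2$.

Thus $\hat X_t=Z_t$ is Bayes optimal against $-$. The same filter, modified to say $+1$ at multiples of $k$, is Bayes optimal against $+$. Take these two as the reference class. At each multiple of $k$, the excess losses of $F$ under the two antagonists sum to at least $\varepsilon/2$. At all other times they are nonnegative. □

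## III. FILTERING AGAINST THE ANTAGONIST WITH A HIDDEN STATE

### A. Stably Invertible Channels

Regard $K$ as the linear map
$$(K\psi)(s,x)=\sum_{z,s'}K(z,s'|s,x)\psi(z,s').$$
In this subsection we assume that $K$ has full row rank, and we fix a linear right inverse $H$. Thus $KHf=f$ for all $f\in\mathbb R^{\mathcal S\times\mathcal X}$.

Fix a state $s_*$ and let $\mathcal D=\{\phi\in\mathbb R^{\mathcal S}:\phi(s_*)=0\}$, with the maximum norm. We also view elements of $\mathcal D$ as functions of $(s,x)$ that ignore $x$. Decompose
$$(Hf)(z,s')=h_z(f)+(D_zf)(s'),\qquad h_z(f)=(Hf)(z,s_*),\quad D_zf\in\mathcal D. \tag{1}$$
The term $h_z(f)$ can be computed from the output. The *residual* $D_zf$ is a function of the hidden state and has to be estimated later. Let $M_z:\mathcal D\to\mathcal D$ be the restriction of $D_z$. These matrices describe how a residual evolves as its estimation is postponed.

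Let $\mathcal C$ be the set of one-step risk functions
$$f(s,x)=\sum_{z,\hat x}\Pi(z|s,x)\,\nu(\hat x|z)\,\Lambda(x,\hat x),$$
where $\nu$ ranges over stochastic kernels. With maxima over $z\in\mathcal Z$, $f,f'\in\mathcal C$, and $\phi\in\mathcal D$ with $\|\phi\|\le1$, put
$$\ell_{\max}=\max h_z(f-f'),\qquad b=\max\|D_z(f-f')\|,\qquad c=\max|h_z(\phi)|.$$
Finally, using operator norms and taking an empty product to be the identity, let
$$B_t=b\sum_{i=1}^t\|M_{Z_t}\cdots M_{Z_{i+1}}\|. \tag{2}$$

We call $H$ *$q$-stable* if, for some $k\ge1$,
$$\sup E\|M_{Z_k}\cdots M_{Z_1}\|^q<1, \tag{3}$$
where the supremum is over antagonists. For given $k$ this is a finite dynamic program. For $k=1$ it reads $\max_{s,x}\sum_z\Pi(z|s,x)\|M_z\|^q<1$.

*Theorem 1:* Let $K$ have a right inverse $H$. Fix any class of $N$ filters and any $n\ge1$. With suitable parameters, the filter $F$ of Section VI satisfies the following under all antagonists.

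1. Suppose $B_t\le B<\infty$ for all $t$ and all output sequences. Put $G=\ell_{\max}+cB$ and
$$r_n=\sqrt{\frac{G(G+2B)\ln N}{2n}}+\frac Bn .$$
Then $EL_F-\min_jEL_{F^j}\le r_n$, and for all $\varepsilon>0$,
$$P(\mathrm{Reg}_n\ge r_n+\varepsilon)\le N\exp\Big[-\frac{n\varepsilon^2}{2(1+G+2B)^2}\Big].$$

2. Suppose $H$ is $q$-stable, $1<q\le2$, and $\ln N\le n$. Then for all $y\ge1$,
$$P\Big(\mathrm{Reg}_n>Cy\Big(\frac{\ln N}n\Big)^{1-1/q}\Big)\le3e^{-y},$$
where $C$ depends only on $K,H,\Lambda,q$. Consequently $\overline R_n(N)=O((\ln N/n)^{1-1/q})$.

*Remarks:*

- **The channels of [6].** Let the state $s$ be the last $l$ outputs, and write the output as $(s,z)$, which tells the filter nothing new. If $H_s$ is a right inverse of the channel matrix in context $s$, take $(Hf)((s,z),s')=\sum_xH_s(z,x)f(s,x)$. This does not depend on $s'$, so $b=B=0$. Part 1 gives $r_n=\ell_{\max}\sqrt{\ln N/(2n)}$, with $\ell_{\max}$ no larger than in [6]. The deviation bound has the same form as there, with a different constant in the exponent.
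- **Burst erasures.** Consider a binary erasure channel whose erasure probability $e_s<1$ is governed by a hidden two-state chain. Suppose $e_0\ne e_1$ and the chain's transition matrix is invertible. Then $K$ has full row rank. Every function of $s$ is affine in $e_s$, so $H$ can be chosen to map it to a function of $z$ alone. Then $M_z=0$ and part 1 applies with $B=b$. One cannot obtain this from [6] by treating $(s,x)$ as the input, since $\Pi$ has four rows and three columns.
- **Rank alone is not enough.** In Proposition 1, $K$ is invertible whenever $T$ is.

### B. Arbitrary Finite-State Channels

We now drop all assumptions on $K$. Let $\mathcal P_m$ be the set of laws of
$$(S_0,X_1,Z_1,S_1,\dots,X_m,Z_m,S_m)$$
under which each $(Z_t,S_t)$ has conditional law $K(\cdot,\cdot|S_{t-1},X_t)$ given the preceding coordinates. These constraints are linear, so $\mathcal P_m$ is a polytope. Every antagonist induces a member of $\mathcal P_m$. Conversely, every member is induced by an antagonist that ignores $\{U_t\}$.

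For a law $Q$, let $Q_Z$ be its output marginal. Let $L_Q(F)$ be the expected normalized loss of an $m$-step filter $F$, and put $L_Q^*=\min_FL_Q(F)$. Define
$$\rho_m=\sup_{P\in\mathcal P_m}\ \min_F\ \max_{Q\in\mathcal P_m:\,Q_Z=P_Z}\big[L_Q(F)-L_Q^*\big],\qquad\rho=\inf_{m\ge1}\rho_m. \tag{4}$$
Thus $\rho_m$ is the excess loss that remains when the filter is told the exact law of the outputs.

*Theorem 2:* For every finite-state channel, loss and $m\ge1$, there is a constant $C_m$ such that for all $n\ge1$ and $N\ge2$,
$$\rho-\frac12\sqrt{\frac{|\mathcal X|}N}\ \le\ \underline R_n(N)\ \le\ \overline R_n(N)\ \le\ \rho_m+C_m\sqrt{\frac{\ln N}n}. \tag{5}$$
Hence both regrets tend to $\rho$ when $N\to\infty$ and $\ln N/n\to0$. Moreover:

1. If $\rho=0$, then $\overline R_n(N)\to0$ whenever $\ln N/n\to0$.
2. If $\rho>0$, then $\inf_n\underline R_n(2)>0$.

The filter in Theorem 2 comes from the minimax theorem, and we make no claim about its efficiency. The reference classes in the lower bound may depend on $n$.

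### C. A Continuum of Regret Exponents

Let $\mathcal X=\hat{\mathcal X}=\mathcal S=\{\pm1\}$, with Hamming loss, and fix $0<\theta<1/2$ and $0<p<1$. The *jitter channel* has output $Z_t=(Y_t,I_t)$, generated as follows.

- $Y_t=X_t$ with probability $\theta$, and $Y_t=S_{t-1}$ otherwise.
- Independently, $I_t\sim\mathrm{Bernoulli}(p)$. If $I_t=1$, then $S_t=X_t$. If $I_t=0$, then $S_t$ is a fresh uniform symbol.

This is an asymmetric version of the Ising channel [22], with resets that are announced to the receiver. Put
$$a=\frac{1-\theta}\theta>1,\qquad\alpha=\frac{\ln a}{\ln(1/p)}.$$

*Theorem 3:* Let $\epsilon=\ln N/n\le1/2$. For the jitter channel, both $\underline R_n(N)$ and $\overline R_n(N)$ are, up to factors depending only on $\theta$ and $p$, equal to
$$\begin{cases}\sqrt\epsilon,&\alpha>1/2,\\ \sqrt{\epsilon\ln(1/\epsilon)},&\alpha=1/2,\\ \epsilon^{\alpha},&\alpha<1/2.\end{cases}$$
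The filter of Section VI attains these rates.

Appendix C shows that this channel has a $q$-stable inverse whenever $1-1/q<\alpha$. So for no $q\in(1,2]$ can the exponent in part 2 of Theorem 1 be increased.

## IV. PREDICTION WITH DEFERRED LOSSES

We need a version of the exponential weights bound [23] in which the loss includes a telescoping term that the predictor never sees. As in analyses of delayed feedback [24], its cost is controlled by how fast the weights move.

For $u\in\mathbb R^N$, write $\operatorname{osc}u=\max_ju^j-\min_ju^j$, and let $\mathbf e_j$ be the $j$th unit vector. Given $\eta>0$ and $\ell_1,\ell_2,\ldots\in\mathbb R^N$, define probability vectors
$$w_t^j\propto\exp\Big(-\eta\sum_{i<t}\ell_i^j\Big). \tag{6}$$

*Lemma 1:* For any $u_1,\dots,u_n\in\mathbb R^N$, with $u_0=0$, and any $j$,
$$\sum_{t=1}^n\langle w_t-\mathbf e_j,\ell_t+u_t-u_{t-1}\rangle\le\frac{\ln N}\eta+\frac\eta8\sum_{t=1}^n\operatorname{osc}\ell_t\,(\operatorname{osc}\ell_t+2\operatorname{osc}u_t)+\operatorname{osc}u_n .$$

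*Proof:* Hoeffding's lemma gives
$$\ln\sum_iw_t^ie^{-\eta\ell_t^i}\le-\eta\langle w_t,\ell_t\rangle+\frac{\eta^2}8(\operatorname{osc}\ell_t)^2.$$
The sum over $t$ of the left side is at least $-\ln N-\eta\sum_t\ell_t^j$. Hence
$$\sum_t\langle w_t-\mathbf e_j,\ell_t\rangle\le\frac{\ln N}\eta+\frac\eta8\sum_t(\operatorname{osc}\ell_t)^2.$$
Summation by parts gives
$$\sum_t\langle w_t-\mathbf e_j,u_t-u_{t-1}\rangle=\sum_t\langle w_t-w_{t+1},u_t\rangle+\langle w_{n+1}-\mathbf e_j,u_n\rangle .$$
The last term is at most $\operatorname{osc}u_n$. Along the path $w(\tau)\propto w_te^{-\tau\ell_t}$, $0\le\tau\le\eta$, the derivative of $\langle w(\tau),u_t\rangle$ is minus the covariance of $\ell_t$ and $u_t$ under $w(\tau)$. Its magnitude is at most $\operatorname{osc}\ell_t\operatorname{osc}u_t/4$. Thus $\langle w_t-w_{t+1},u_t\rangle\le\eta\operatorname{osc}\ell_t\operatorname{osc}u_t/4$. □

## V. FROM FILTERING TO PREDICTION WITH RESIDUALS

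Assume the setting of Section III-A, and fix a threshold $B\in[0,\infty)$. Reference filter $j$ has the one-step risk function
$$f_t^j(s,x)=\sum_{z,\hat x}\Pi(z|s,x)F_t^j(\hat x|Z^{t-1}z)\Lambda(x,\hat x),$$
which lies in $\mathcal C$ and is determined by $Z^{t-1}$. Starting from $\phi_0^j=0$, compute
$$\ell_t^j=h_{Z_t}(f_t^j+\phi_{t-1}^j),\qquad\tilde\phi_t^j=D_{Z_t}(f_t^j+\phi_{t-1}^j),\qquad\tilde\beta_t=\max_{i,j}\|\tilde\phi_t^i-\tilde\phi_t^j\|. \tag{7}$$
If $\tilde\beta_t\le B$, set $\phi_t^j=\tilde\phi_t^j$ for all $j$. Otherwise *reset*, setting $\phi_t^j=0$ for all $j$. Write
$$\beta_t=\max_{i,j}\|\phi_t^i-\phi_t^j\|=\tilde\beta_t1\{\tilde\beta_t\le B\},\qquad\beta_0=0.$$
All of these quantities are functions of $Z^t$.

For the analysis only, define
$$y_t^j=\ell_t^j+\tilde\phi_t^j(S_t)-\phi_{t-1}^j(S_{t-1}).$$
The next lemma takes the place of the martingale identities in [4] and [6].

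*Lemma 2:* Under every antagonist,
$$E[y_t^j\mid\mathcal F_{t-1}]=f_t^j(S_{t-1},X_t)=E[\Lambda(X_t,\hat X_t^j)\mid\mathcal F_{t-1}]. \tag{8}$$
Furthermore $\operatorname{osc}\ell_t\le G_t:=\ell_{\max}+c\beta_{t-1}$, and for $0\le u<t$,
$$\tilde\beta_t\le\beta_u\|M_{Z_t}\cdots M_{Z_{u+1}}\|+b\sum_{i=u+1}^t\|M_{Z_t}\cdots M_{Z_{i+1}}\|. \tag{9}$$
In particular, $\tilde\beta_t\le B_t$ and $\tilde\beta_t\le b+\beta_{t-1}\max_z\|M_z\|$.

*Proof:* By (1),
$$\ell_t^j+\tilde\phi_t^j(S_t)=\big(H(f_t^j+\phi_{t-1}^j)\big)(Z_t,S_t).$$
The function $f_t^j+\phi_{t-1}^j$ is $\mathcal F_{t-1}$-measurable, and $(Z_t,S_t)$ has conditional law $K(\cdot,\cdot|S_{t-1},X_t)$. Since $KH$ is the identity, the conditional mean of the display is $f_t^j(S_{t-1},X_t)+\phi_{t-1}^j(S_{t-1})$. This proves the first equality in (8). The second holds because $U_t$ is independent of $\mathcal F_{t-1}$ and $W_t$.

The bound on $\operatorname{osc}\ell_t$ follows from the linearity of $h_z$. For (9), iterate
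$$\tilde\phi_t^i-\tilde\phi_t^j=D_{Z_t}(f_t^i-f_t^j)+M_{Z_t}(\phi_{t-1}^i-\phi_{t-1}^j)$$
back to time $u$ or to the most recent reset, whichever is later. A reset only removes terms from the resulting bound. □

## VI. THE COMPETING FILTER

The filter has two parameters, $\eta$ and $B$. In round $t$ it does the following.

- It forms the weights (6) from the estimates $\ell_1,\dots,\ell_{t-1}$.
- It draws $\hat X_t$ from $F_t(\cdot|Z^t)=\sum_jw_t^jF_t^j(\cdot|Z^t)$.
- It updates the estimates and residuals by (7), resetting if necessary.

For fixed alphabets this takes $O(N)$ arithmetic operations per round, apart from evaluating the reference filters.

Since $w_t$ depends only on $Z^{t-1}$, (8) shows that
$$\xi_t^j=\Lambda(X_t,\hat X_t)-\Lambda(X_t,\hat X_t^j)-\langle w_t-\mathbf e_j,y_t\rangle$$
is a martingale difference sequence. It satisfies
$$|\xi_t^j|\le1+G_t+\tilde\beta_t+\beta_{t-1}. \tag{10}$$
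Apply Lemma 1 with $u_t^j=\phi_t^j(S_t)$, for which $\operatorname{osc}u_t\le\beta_t$. The vector $y_t$ equals $\ell_t+u_t-u_{t-1}$ except at a reset, where the difference has oscillation at most $\tilde\beta_t$. So for every $j$,
$$n(L_F-L_{F^j})\le\frac{\ln N}\eta+\frac\eta8\sum_tG_t(G_t+2\beta_t)+\beta_n+\sum_t\tilde\beta_t1\{\tilde\beta_t>B\}+\sum_t\xi_t^j. \tag{11}$$

In the next statement, $C$ denotes constants depending only on $K,H,\Lambda$.

*Corollary 1:* Under every antagonist there is a random variable $\Xi\ge0$ with $Ee^{\eta\Xi}\le N+1$ such that
$$n\,\mathrm{Reg}_n\le\frac{\ln N}\eta+\Xi+C\eta\sum_{t=1}^n(1+\beta_t^2)+\beta_n+\sum_{t=1}^n\tilde\beta_t1\{\tilde\beta_t>B\}. \tag{12}$$
Suppose also that $E[B_t1\{B_t>B\}]\le\mathsf b$ and $E\min(B_t,B)^2\le\mathsf v$ for all $t$ and all antagonists. Then $\eta=\sqrt{\ln N/(n(1+\mathsf v))}$ gives
$$E\,\mathrm{Reg}_n\le\mathsf b+C\sqrt{\frac{(1+\mathsf v)\ln N}n}. \tag{13}$$

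*Proof:* By (10) and Lemma 2, $|\xi_t^j|\le d_t:=C(1+\beta_{t-1})$, and $d_t$ is $\mathcal F_{t-1}$-measurable. By the conditional form of Hoeffding's lemma, each of the variables
$$E_j=\exp\Big(\eta\sum_t\xi_t^j-\frac{\eta^2}2\sum_td_t^2\Big)$$
has mean at most $1$. Put $\Xi=\eta^{-1}\ln(1+\sum_jE_j)$. Then $\max_j\sum_t\xi_t^j\le\Xi+\frac\eta2\sum_td_t^2$, and (12) follows from (11).

For (13), take expectations in (12). Use $E\Xi\le\eta^{-1}\ln(N+1)$, $\tilde\beta_t\le B_t$, $\beta_t\le\min(B_t,B)$, and $E\beta_n\le\sqrt{\mathsf v}$. □

## VII. CONCLUSION

Competition against a well-informed antagonist does not require the filter to know the channel state. For a known finite-state channel, it is possible uniformly over finite classes exactly when the constant $\rho$ in (4) vanishes. When the channel has a stable right inverse, exponential weights applied to deferred loss estimates achieves it. The moments of the residual dynamics bound the regret, and for the jitter channel this bound is tight, with an exponent that varies continuously with the channel.

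Two questions remain open here. Our stability condition is sufficient, and we do not determine the rate for every channel with $\rho=0$. Also, (4) is a multi-letter formula, and we do not know whether its vanishing can be decided from $K$ and $\Lambda$.

## APPENDIX

### A. Proof of Theorem 1

*Part 1.* Use the threshold $B$. Since $\tilde\beta_t\le B_t\le B$, no reset occurs and $G_t\le G$. Take $\eta=\sqrt{8\ln N/(nG(G+2B))}$. (If $G=0$, the weights are uniform for every $\eta$, and we let $\eta\to\infty$ in the bound.) Then (11) becomes
$$L_F-L_{F^j}\le r_n+\frac1n\sum_t\xi_t^j,\qquad|\xi_t^j|\le1+G+2B.$$
Taking expectations proves the first claim. The Hoeffding–Azuma inequality and a union bound over $j$ prove the second.

*Part 2.* Let $\epsilon=\ln N/n$, $B=\epsilon^{-1/q}\ge1$ and $\eta=1/B$. Constants may now depend on $q$.

Choose $\gamma\in(0,1)$ bounding the left side of (3). Condition successively on blocks of $k$ rounds and use submultiplicativity of the norm. For $u\le i\le t$ this gives
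$$E\big[\|M_{Z_t}\cdots M_{Z_{i+1}}\|^q\mid\mathcal F_u\big]\le C\gamma^{(t-i)/k}.$$
By (9), Minkowski's inequality and $\beta_u\le B$,
$$E[\tilde\beta_t^q\mid\mathcal F_u]\le C\big(1+B^q\gamma^{(t-u)/k}\big),\qquad t>u.$$
We also have $\tilde\beta_u\le CB$ and $B^q=n/\ln N\le2n$. Hence, for some constant $A$ and all $u\geq 1$,
$$E\Big[\sum_{t=u}^n\tilde\beta_t^q\Bigm|\mathcal F_u\Big]\le An. \tag{14}$$

We now use Khasminskii's moment argument. Let $\Theta=\sum_{t=1}^n\tilde\beta_t^q$. Then
$$\Theta^i\le i!\sum_{t_1\le\dots\le t_i}\tilde\beta_{t_1}^q\cdots\tilde\beta_{t_i}^q.$$
Applying (14) to the last index repeatedly gives $E\Theta^i\le i!(An)^i$. So $Ee^{\Theta/(2An)}\le2$. By Markov's inequality, outside an event of probability at most $3e^{-y}$,
$$\Theta\le2Any\qquad\text{and}\qquad\Xi\le B(\ln(N+1)+y).$$

It remains to bound the terms of (12). Since $q\le2$ and $\beta_t\le B$, both $\eta\beta_t^2$ and $\tilde\beta_t1\{\tilde\beta_t>B\}$ are at most $B^{1-q}\tilde\beta_t^q$. Further, $\eta\le B^{1-q}$, $B\ln N=nB^{1-q}$, and $\beta_n\le B\le2nB^{1-q}$. Outside the exceptional event, therefore,
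$$\mathrm{Reg}_n\le CyB^{1-q}=Cy\,\epsilon^{1-1/q}.$$
Integrating the tail bound gives the bound in expectation. □

### B. Proof of Theorem 2

Throughout this proof, $\|\cdot\|$ denotes total variation distance.

*Upper bound, Step 1: reduction to a known law.* Let
$$\bar L_F=\frac1n\sum_{t,\hat x}F_t(\hat x|Z^t)\Lambda(X_t,\hat x).$$
Reveal $U_t$ after $(X_t,Z_t)$. Then $n(\bar L_F-L_F)$ is a sum of martingale differences, each confined conditionally to an interval of length $1$. Thus $EL_F=E\bar L_F$, and Hoeffding's lemma gives $E\max_j(\bar L_{F^j}-L_{F^j})\le\sqrt{\ln N/(2n)}$. If the antagonist induces $P\in\mathcal P_n$, it follows that
$$E\,\mathrm{Reg}_n\le\Phi(F,P)+\sqrt{\frac{\ln N}{2n}},\qquad\Phi(F,P)=E_P\Big[\bar L_F-\min_j\bar L_{F^j}\Big].$$
The function $\Phi$ is affine in each argument, and both arguments range over polytopes. By the minimax theorem, it suffices to find a good filter for each fixed $P\in\mathcal P_n$.

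*Step 2: an error bound.* Hoffman's theorem [21] states that for each matrix $A$ there is a constant $h$ with the following property. Whenever $\{x:Ax\le v\}$ is nonempty, the distance of any point $x$ from it is at most $h$ times the norm of $(Ax-v)_+$.

Apply this to the constraints defining $\mathcal P_m$ together with a prescribed output marginal. We obtain $h_m$ such that, for all $P',Q\in\mathcal P_m$, there is $Q^\circ\in\mathcal P_m$ with
$$Q^\circ_Z=P'_Z,\qquad\|Q^\circ-Q\|\le h_m\|Q_Z-P'_Z\|. \tag{15}$$

*Step 3: the filter for $P$.* Let $J$ be the least index minimizing $\bar L_{F^j}$. Split time into $\lfloor n/m\rfloor$ blocks of length $m$ and a remainder. Let $\omega_i$ be the trajectory in block $i$, including the state that precedes it. Let $\mathcal A_i$ be generated by the whole trajectory before the block, including that state, and $\mathcal B_i$ by the outputs before the block. Define four conditional laws of $\omega_i$:
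$$P_i=\mathcal L(\omega_i|\mathcal B_i),\quad Q_i=\mathcal L(\omega_i|\mathcal B_i,J),\quad P_i'=\mathcal L(\omega_i|\mathcal A_i),\quad Q_i'=\mathcal L(\omega_i|\mathcal A_i,J).$$
Both $P_i$ and $P'_i$ belong to $\mathcal P_m$. In block $i$, use the $m$-step filter that attains the minimum in (4) for $P_i$. This choice depends only on past outputs.

Conditioning on $J$ can bias the channel noise, so $Q_i$ need not belong to $\mathcal P_m$. We show that on average it is close to a member of $\mathcal P_m$ with the same output law as $P_i$. By the chain rule for mutual information, each of
$$\sum_iE\,D(Q_i'\,\Vert\,P_i')\qquad\text{and}\qquad\sum_iE\,D(Q_{i,Z}\,\Vert\,P_{i,Z})$$
is at most the entropy of $J$, and hence at most $\ln N$. By the Pinsker and Cauchy–Schwarz inequalities,
$$\sum_iE\|Q_i'-P_i'\|\le\delta,\qquad\sum_iE\|Q_{i,Z}-P_{i,Z}\|\le\delta,\qquad\delta=\sqrt{\frac{n\ln N}{2m}}.$$

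Put $\tilde Q_i=E[P_i'|\mathcal B_i,J]$, which belongs to $\mathcal P_m$ by convexity. Since $Q_i=E[Q_i'|\mathcal B_i,J]$, we have $\sum_iE\|Q_i-\tilde Q_i\|\le\delta$. Apply (15) to $P_i$ and $\tilde Q_i$. This gives $Q_i^\circ\in\mathcal P_m$ with $Q^\circ_{i,Z}=P_{i,Z}$ and
$$\sum_iE\|Q_i-Q_i^\circ\|\le(1+2h_m)\delta .$$

Given $(\mathcal B_i,J)$, both our filter and $F^J$ act on block $i$ as fixed $m$-step filters. The difference of their normalized losses lies in $[-1,1]$, and by (4) its mean under $Q_i^\circ$ is at most $\rho_m$. Its mean under $Q_i$ is therefore at most $\rho_m+2\|Q_i-Q_i^\circ\|$. Summing over blocks,
$$\Phi(F,P)\le\rho_m+\frac{2m}n(1+2h_m)\delta+\frac mn .$$
This proves the upper bound in (5). Item 1 follows by first choosing $m$ with $\rho_m$ small.

*Lower bound.* Fix $P\in\mathcal P_n$, and let $\mathcal Q=\{Q\in\mathcal P_n:Q_Z=P_Z\}$, a polytope. Put
$$v=\min_F\max_{Q\in\mathcal Q}[L_Q(F)-L_Q^*].$$
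The bracket is convex in $Q$, so the maximum may be restricted to vertices. By the minimax theorem there is a random vertex $Q^1$, with mean $\bar Q$, such that $v=L^*_{\bar Q}-EL^*_{Q^1}$.

Let $Q^1,Q^2,\dots$ be independent copies. Put $\bar Q_M=\frac1M\sum_{i\le M}Q^i$ and $u_M=EL^*_{\bar Q_M}$. All these laws have the same output marginal. So the posterior of $X_t$ given $z^t$ under $\bar Q_M$ is the average of $M$ i.i.d. probability vectors, whose mean is the posterior under $\bar Q$. By Cauchy–Schwarz, the expected total variation distance between these two posteriors is at most $\frac12\sqrt{|\mathcal X|/M}$. The Bayes risk is $1$-Lipschitz in this distance. Therefore
$$u_M-u_1\ge v-\tfrac12\sqrt{|\mathcal X|/M}. \tag{16}$$

For any $Q_{(1)},\dots,Q_{(N)}\in\mathcal P_n$, take their Bayes filters as the reference class. Averaging over the corresponding antagonists shows that
$$\underline R_n(N)\ge L^*_{\frac1N\sum_iQ_{(i)}}-\frac1N\sum_iL^*_{Q_{(i)}}. \tag{17}$$
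Apply this to $Q^1,\dots,Q^N$ and take expectations, obtaining $\underline R_n(N)\ge u_N-u_1$. Now use (16) and take the supremum over $P$. Since $\rho_n\ge\rho$, the lower bound in (5) follows.

For item 2, apply (17) with $N=2$ to two independent copies of $\bar Q_M$. This gives $\underline R_n(2)\ge u_{2M}-u_M$. Sum over $M=1,2,4,\dots,2^{k-1}$, use (16), and take the supremum over $P$:
$$k\,\underline R_n(2)\ge\rho-\tfrac12\sqrt{|\mathcal X|2^{-k}}.$$
If $\rho>0$, the right side is positive for some $k$ that does not depend on $n$. □

### C. Proof of Theorem 3

Constants in this proof depend only on $\theta$ and $p$. Put
$$\Sigma_r=\sum_{i=1}^r(pa^2)^{-i},\qquad\Sigma_0=0.$$

*Upper bound.* Every $f$ can be written as $f(s,x)=f_0(x)+sf_1(x)$. Since $E[Y_t|S_{t-1}=s,X_t=x]=\theta x+(1-\theta)s$, a right inverse of $K$ is
$$(Hf)((y,\iota),s')=\frac\iota p\Big[f_0(s')+\frac{y-\theta s'}{1-\theta}f_1(s')\Big].$$
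The space $\mathcal D$ is one-dimensional, and $M_{(y,\iota)}=-\iota g$ with $g=1/(pa)$. So $E\|M_{Z_1}\|^q=pg^q$ under every antagonist. This is less than $1$ exactly when $1-1/q<\alpha$. If $\alpha>1/2$, part 2 of Theorem 1 with $q=2$ gives the upper bound.

Suppose $\alpha\le1/2$, so that $g\ge a>1$. Let $\tau_t$ be the length of the run of ones in $I_1,\dots,I_t$ that ends at $t$. Then $P(\tau_t\ge i)\le p^i$, and (2) gives $B_t\le b'g^{\tau_t}$ with $b'=bg/(g-1)$. For the threshold $B=b'g^r$,
$$E[B_t1\{B_t>B\}]\le b'\sum_{i>r}(pg)^i=O(a^{-r}),$$
$$E\min(B_t,B)^2\le b'^2\sum_{i=0}^r(pg^2)^i=b'^2(1+\Sigma_r).$$
By (13),
$$\overline R_n(N)=O\big(a^{-r}+\sqrt{\epsilon(1+\Sigma_r)}\big).$$
Choose
$$r=\lceil\ln(1/\epsilon)/\ln(1/p)\rceil, \tag{18}$$
so that $a^{-r}\asymp\epsilon^\alpha$. If $\alpha<1/2$, then $\Sigma_r\asymp\epsilon^{2\alpha-1}$. If $\alpha=1/2$, then $\Sigma_r=r\asymp\ln(1/\epsilon)$. Both upper bounds follow.

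*Lower bound.* We show that there is $c_1>0$ such that, for every $r\ge1$,
$$\underline R_n(N)\ge c_1\min\{a^{-r},\sqrt{\epsilon\Sigma_r}\}. \tag{19}$$
This suffices. For $\alpha>1/2$ take $r=1$, and for $\alpha<1/2$ take (18). For $\alpha=1/2$ take $r=\lceil\ln(1/\epsilon)/(2\ln(1/p))\rceil$, which gives $a^{-r}\asymp\epsilon^{1/4}$ and $\Sigma_r\asymp\ln(1/\epsilon)$.

*Step 1: what the antagonist can do in one round.* Put $c_0=(1-1/a)/4$. Suppose $\sigma=E[S_{t-1}|Z^{t-1}]$ satisfies $|\sigma|\le c_0$, and choose any $\mu,d\in[-c_0,c_0]$. With $\kappa=(d-\theta)/(1-\theta)$,
$$|\sigma|+|\mu|+|\kappa|\le4c_0+1/a=1.$$
So $\frac14(1+\sigma s+\mu x+\kappa sx)$ is a probability law with the correct $s$-marginal. The antagonist knows $S_{t-1}$, and can make this the law of $(S_{t-1},X_t)$ given $Z^{t-1}$. Then $(X_t,Y_t)$ has conditional law
$$\tfrac14(1+\mu x+ey+dxy),\qquad e=\theta\mu+(1-\theta)\sigma, \tag{20}$$
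and
$$E[X_t|Z^t]=\frac{\mu+dY_t}{1+eY_t},\qquad E[S_t|Z^t]=I_t\,E[X_t|Z^t]. \tag{21}$$

*Step 2: a family of antagonists.* Let $k=\lfloor\log_2N\rfloor$, so that $\frac12\ln N\le k\le n$. Split $\{1,\dots,n\}$ into $k$ intervals of length at most $2n/k$. For $u\in\{\pm1\}^k$, let $u(t)$ be the coordinate belonging to the interval that contains $t$. Set
$$\Delta=\min\Big\{c_0a^{1-r},\ \frac{1-p}2\sqrt{\frac{k\Sigma_r}n}\Big\},\qquad v_i=\Delta a^{i-1}\Big(1-\frac{\Sigma_{i-1}}{\Sigma_r}\Big),\quad1\le i\le r+1.$$
Then $v_1=\Delta$, $v_{r+1}=0$, $0\le v_i\le c_0$, and
$$av_i-v_{i+1}=\frac{\Delta(pa)^{-i}}{\Sigma_r},\qquad1\le i\le r. \tag{22}$$

Define an *age* process by $A_1=0$ and
$$A_{t+1}=\begin{cases}A_t+1,&\text{if }I_t=1\text{ and }A_t<r,\\0,&\text{otherwise.}\end{cases}$$
An *excursion* begins at each time of age $0$. The ages depend only on $\{I_t\}$, and $P(A_t=0)\ge1-p$.

Antagonist $u$ starts from a uniform $S_0$ and applies Step 1 as follows.

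- At age $0$ it takes $\mu=0$ and $d=u(t)\Delta$. After the round, it assigns the excursion the sign $\zeta=u(t)Y_t$.
- At age $i\ge1$ it takes $\mu=\zeta(-1)^iv_{i+1}$ and $d=\mu e$, with $e$ as in (20).

We claim that $\sigma=0$ at age $0$, and that $\sigma=\zeta(-1)^{i-1}v_i$ at age $i\ge1$. This follows by induction from (21). At age $0$ we have $e=0$, so the posterior mean of $X_t$ is $\zeta v_1$. At age $i\ge1$ the posterior mean is $\mu$, which vanishes when $i=r$. It follows also that $|\sigma|,|\mu|,|e|,|d|\le c_0$, so all the choices are feasible.

Given the past outputs, $Y_t$ thus has mean $0$ at age $0$. At age $i\ge1$ it has mean
$$\zeta(-1)^{i-1}e_i,\qquad e_i=\theta(av_i-v_{i+1})\in[0,1/4].$$

*Step 3: neighboring antagonists are hard to distinguish.* Let $P^u$ be the law under antagonist $u$, and let $u,u'$ differ in one coordinate. Their conditional output laws differ only at positive ages of excursions that began in the corresponding interval, where the mean of $Y_t$ changes sign. For $0\le e\le1/4$, the divergence between $\pm1$ variables with means $e$ and $-e$ is
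$$e\ln\frac{1+e}{1-e}\le3e^2.$$
The expected number of these excursions that reach age $i$ is at most $(2n/k)p^i$. By the chain rule and (22),
$$D(P_Z^u\,\Vert\,P_Z^{u'})\le\frac{6n}k\sum_{i=1}^rp^ie_i^2=\frac{6\theta^2n\Delta^2}{k\Sigma_r}\le\frac38(1-p)^2.$$
By Pinsker's inequality, the two output laws are within total variation distance $(1-p)/2$.

*Step 4: regret.* We finish by Assouad's method. Take as reference class the $2^k\le N$ Bayes filters of these antagonists. At age $0$ the posterior mean of $X_t$ is $u(t)\Delta Y_t$, so a decision other than $u(t)Y_t$ has excess loss $\Delta$. Excess losses at other times are nonnegative. The regret in expected loss of any filter under antagonist $u$ is therefore at least
$$\frac\Delta n\sum_tP^u\big(A_t=0,\ \hat X_t\ne u(t)Y_t\big).$$
For each $t$, pair $u$ with the vector $u'$ obtained by flipping $u(t)$. The two events involved partition $\{A_t=0\}$. By Step 3, their probabilities under $P^u$ and $P^{u'}$ sum to at least $(1-p)-(1-p)/2$. Averaging over $u$ gives
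$$\underline R_n(N)\ge\frac{(1-p)\Delta}4,$$
which proves (19). □

## REFERENCES

[1] H. Robbins, "Asymptotically subminimax solutions of compound statistical decision problems," in *Proc. 2nd Berkeley Symp. Math. Statist. Probab.*, 1951, pp. 131–148.

[2] E. Samuel, "Asymptotic solutions of the sequential compound decision problem," *Ann. Math. Statist.*, vol. 34, pp. 1079–1095, 1963.

[3] J. Van Ryzin, "The sequential compound decision problem with $m\times n$ finite loss matrix," *Ann. Math. Statist.*, vol. 37, pp. 954–975, 1966.

[4] T. Weissman, E. Ordentlich, M. J. Weinberger, A. Somekh-Baruch, and N. Merhav, "Universal filtering via prediction," *IEEE Trans. Inf. Theory*, vol. 53, no. 4, pp. 1253–1264, 2007.

[5] S. B. Vardeman, "A note on the applicability of sequence compound decision schemes," *Scand. J. Statist.*, vol. 6, pp. 86–88, 1979.

[6] T. Weissman, "How to filter an 'individual sequence with feedback'," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008.

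[7] R. Zhang and T. Weissman, "Discrete denoising for channels with memory," *Commun. Inf. Syst.*, vol. 5, no. 2, pp. 257–288, 2005.

[8] T. Moon and T. Weissman, "Universal filtering via hidden Markov modeling," *IEEE Trans. Inf. Theory*, vol. 54, no. 2, 2008.

[9] P. Yan, J. Jeong, N. Sagan, and T. Weissman, "Universal discrete filtering with lookahead or delay," arXiv:2501.10609, 2025.

[10] A. Rustichini, "Minimizing regret: The general case," *Games Econ. Behav.*, vol. 29, 1999.

[11] G. Lugosi, S. Mannor, and G. Stoltz, "Strategies for prediction under imperfect monitoring," *Math. Oper. Res.*, vol. 33, 2008.

[12] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári, "Partial monitoring—classification, regret bounds, and algorithms," *Math. Oper. Res.*, vol. 39, 2014.

[13] T. Lattimore, "Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret," arXiv:2202.10997, 2022.

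[14] M. K. Sain and J. L. Massey, "Invertibility of linear time-invariant dynamical systems," *IEEE Trans. Autom. Control*, vol. 14, 1969.

[15] M. Uehara *et al.*, "Future-dependent value-based off-policy evaluation in POMDPs," arXiv:2207.13081, 2022.

[16] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," in *Proc. ICML*, 1999.

[17] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[18] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[19] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, vol. 17, 2016.

[20] T. Lattimore and C. Szepesvári, "An information-theoretic approach to minimax regret in partial monitoring," in *Proc. COLT*, 2019.

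[21] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.

[22] T. Berger and F. Bonomi, "Capacity and zero-error capacity of Ising channels," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[23] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. New York: Cambridge Univ. Press, 2006.

[24] N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora, "Delay and cooperation in nonstochastic bandits," in *Proc. COLT*, 2016.
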